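# The Sample Size Threshold for Covariance-Insured Screening without Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance-insured screening uses the sparse correlation structure of high-throughput predictors to find variables that matter jointly but not marginally. Its theory also assumes a sparse regression vector and small disconnected blocks. This paper determines what a sparse covariance matrix can deliver by itself, for Gaussian designs and arbitrary, possibly dense, coefficients. The answer depends on the product of the maximal degree $\Delta$ of the covariance graph and the condition number $\kappa$. If the graph is known, there is an all-or-nothing transition at $n\approx\Delta\kappa$, up to logarithmic factors. Above it, a polynomial-time procedure estimates every semi-partial correlation at the rate $\sqrt{\log p/n}$, as if the covariance matrix were known. Below it, a predictor with semi-partial correlation $1/3$ can be invisible to every method. If the graph is unknown, the minimax rate over a wide range of parameters is $\Delta\kappa\sqrt{\log p/n}$, so the required sample size is squared. Finally, on every graph, screening without an eigenvalue condition is impossible when some connected component has more than $n$ vertices.

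## 1 Introduction

Genomic studies measure far more predictors than subjects, and many traits appear to depend on a large share of those predictors (Boyle et al., 2017). Sparsity of the regression vector is then hard to defend. Sparsity of the correlations is more credible, since distant markers are nearly independent (Berisa and Pickrell, 2016).

Sure independence screening (Fan and Lv, 2008) ranks predictors by marginal correlation and can miss effects that cancel. Bühlmann et al. (2010), Cho and Fryzlewicz (2012) and Jin et al. (2014) responded by conditioning on selected sets of other predictors. He et al. (2018) proposed covariance-insured screening (CIS), which thresholds the sample covariance matrix and computes semi-partial correlations within the resulting connected components. They proved consistency when there are $O(n^{a})$ active predictors and the components have size $O(n^{d})$, with $a+d<1/2$ and bounded sparse eigenvalues.

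This leaves open how much protection the covariance structure itself provides. Even a graph of degree two can be connected, and then the blocks disappear. It is also unclear whether the exponent $1/2$ belongs to the problem or to the method.

We answer these questions without any sparsity assumption on the coefficients. Blocks can be dispensed with, and the quantity that replaces block size is $\Delta\kappa$. When the graph is known, $\Delta\kappa$ may be nearly as large as $n$ with no loss in rate, and slightly beyond $n$ every method can fail. When the graph must be learned, the limit is $\sqrt n$, and no method improves on thresholding. Small blocks become necessary once the eigenvalue condition is dropped.

Section 2 fixes notation and reviews the closest results. Section 3 describes the procedure, Section 4 states the theorems, and Section 5 discusses their scope. The proofs are in the Appendix.

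## 2 Related Works

### 2.1 Notation and Model

We observe $n$ independent copies of $(X,Y)$, where
$$X\sim N(0,\Sigma),\qquad Y=X^T\beta+\epsilon .$$
The error $\epsilon$ is centered Gaussian, possibly degenerate, and independent of $X\in\mathbb R^p$. Write $\Theta=\Sigma^{-1}$, $\mu=E(XY)=\Sigma\beta$ and $\sigma_Y^2=\mathrm{Var}(Y)>0$.

**Definition 1.** *The semi-partial correlation of predictor $j$ is*
$$\rho_j=\mathrm{Corr}\{Y,\;X_j-E(X_j\mid X_{-j})\}=\frac{\beta_j}{\sigma_Y\sqrt{\Theta_{jj}}}.$$

The active set is $\mathcal M_0=\{j:\beta_j\ne0\}=\{j:\rho_j\neq0\}$. For a graph $G$ on the predictors, let $\mathcal L_G$ be the space of symmetric matrices supported on the diagonal and the edges of $G$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the semidefinite order. TV and KL denote total variation distance and Kullback–Leibler divergence. The letters $c,C$ denote positive absolute constants that may change from line to line.

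### 2.2 Inference with Dense Coefficients

If $\Sigma$ is known, correlating $Y$ with $(\Theta X)_j$ estimates all the $\rho_j$ within $O(\sqrt{\log p/n})$. By Fano's inequality this rate is optimal even for $\Sigma=I$, and we call it the oracle rate. If $\Sigma$ is unknown and unstructured, even the total signal strength cannot be estimated when $p$ is much larger than $n$ (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). Lu (2026) treats linear functionals when $p$ is proportional to $n$.

Between these extremes, the closest results assume a sparse *precision* matrix. Bradic et al. (2022) obtain the minimax rate $n^{-1/2}+s\log p/n$ for $\beta_j$ when row $j$ of $\Theta$ has $s$ nonzero entries. Xiong et al. (2026) screen dense models when $s=o(\sqrt n)$. These results do not apply here, because the inverse of a sparse covariance matrix is typically nonzero throughout each connected component.

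### 2.3 Sparse Covariance Estimation

Suppose $\|\Sigma\|\le1$. For a known graph, masking the sample covariance matrix gives operator-norm error $\sqrt{\Delta/n}$ up to logarithms (Levina and Vershynin, 2012; Chen et al., 2012). Inverting this estimate gives the error bound $\kappa\sqrt{\Delta/n}$ for $\rho_j$. That bound needs $n\gg\Delta\kappa^2$ and misses the oracle rate by the factor $\kappa\sqrt\Delta$.

For an unknown graph, thresholding has error $\Delta\sqrt{\log p/n}$ (Bickel and Levina, 2008), which is optimal for the whole matrix (Cai and Zhou, 2012). A lower bound for a matrix does not imply one for a single coefficient. We will see that the plug-in bound is far from optimal for a known graph and is sharp for an unknown one.

## 3 Proposed Method

### 3.1 Preamble

For a positive definite weight matrix $P$ and a sample covariance matrix $S$, define the weighted fit of Anderson (1973),
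$$F_P(S)=\arg\min_{A\in\mathcal L_G}\|P^{-1/2}(S-A)P^{-1/2}\|_F .$$
It is linear in $S$ and is found by solving a linear system with at most $p(\Delta+1)$ unknowns. Its accuracy is governed by one number.

**Definition 2.** *Let $\{B_a\}$ be a Frobenius-orthonormal basis of $P^{-1/2}\mathcal L_GP^{-1/2}$. The leverage of $P$ is $\lambda(P)=\|\sum_aB_a^2\|$.*

**Lemma 1.** *If $G$ has maximal degree $\Delta$, then $\lambda(P)\le(\Delta+1)\|P\|\,\|P^{-1}\|$. If $P\in\mathcal L_G$ and every component of $G$ has at most $q$ vertices, then also $\lambda(P)\le q$.*

**Lemma 2.** *Fix $P$ and $\Sigma\in\mathcal L_G$ with $\Sigma\preceq2P$. Let $S$ be computed from $m$ observations, where $\lambda(P)+\ell^4\le m\le p$ and $\ell=5\log p$. Put $\mathcal E=P^{-1/2}\{F_P(S)-\Sigma\}P^{-1/2}$ and fix vectors $u,w$. Each of the following holds with probability at least $1-Cp^{-5}$:*
$$\text{(a)}\quad\|\mathcal E\|\le C\sqrt{\frac{\lambda(P)+\ell^4}{m}},\qquad\qquad\text{(b)}\quad|u^T\mathcal Ew|\le C|u||w|\sqrt{\frac{\ell}{m}} .$$

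Lemma 1 is linear in the condition number, which is the gain from weighting. Lemma 2(a) will supply a rough preconditioner. Lemma 2(b) does not involve the leverage, and the procedure is arranged so that only errors of this second kind reach the final estimate.

### 3.2 Reweighted Covariance-Insured Screening

The inputs are a graph $G$, an integer $T$ and a threshold $\nu_n$. Each sample covariance matrix below uses a fresh batch of observations.

**Step 1 (preconditioning).** Set $P_0=I$. For $t=1,\dots,T$, compute $S_t$ from $\lfloor n/(4T)\rfloor$ observations and set
$$P_t=F_{P_{t-1}}(S_t)+2^{-t}I .$$
Let $P=P_T$.

**Step 2 (inversion).** Set $Q_0=P^{-1}$. For $t=1,\dots,T$, compute $S'_t$ from $m_t=\lfloor n/(4T)+2^{t-T}n/8\rfloor$ observations and set
$$Q_t=Q_{t-1}+P^{-1}\{I-F_P(S'_t)Q_{t-1}\}.$$
Let $Q=Q_T$.

**Step 3 (screening).** At least $n/4$ observations remain. On these, let $\hat\mu$ and $\hat\sigma_Y^2$ be the averages of $XY$ and $Y^2$. Return
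$$\hat\rho_j=\frac{\hat\mu^TQe_j}{\hat\sigma_Y\sqrt{Q_{jj}}},\qquad\widehat{\mathcal M}=\{j:|\hat\rho_j|>\nu_n\}.$$

Estimates are truncated to $[-1,1]$ and are set to zero if a step is undefined. The procedure takes polynomially many arithmetic operations.

The shrinking ridge in Step 1 is borrowed from spectral sparsification (Kapralov et al., 2014), and Kamath et al. (2019) use a related recursive preconditioning. Step 2 is a stochastic Neumann series, as in Agarwal et al. (2017). Kong and Valiant (2018) likewise replace an inverse covariance matrix by an unbiased estimate of a polynomial.

## 4 Theoretical Properties

### 4.1 Conditions and Assumptions

* **(A1)** The model of Section 2.1 holds and $p\ge n$.
* **(A2)** $\kappa^{-1}I\preceq\Sigma\preceq I$.
* **(A3)** $\Sigma\in\mathcal L_G$, where $G$ has maximal degree at most $\Delta\ge1$ and its largest component has $q$ vertices.

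Nothing is assumed about $\beta$, and $q=p$ is allowed. The upper bound in (A2) only fixes the units. Let $\mathcal P_G(\kappa)$ be the class of models satisfying (A1)–(A3). Let $\mathcal P_\Delta(\kappa)$ be its union over all graphs of degree at most $\Delta$.

Our lower bounds take the following form.

**Definition 3.** *A level $\nu$ is $\varepsilon$-invisible in a class if there are an index $j$ and a prior on the class such that*

1. *$\sigma_Y$ is constant and $|\rho_j|\ge\nu$ almost surely;*
2. *replacing the response vector by an independent copy changes the marginal law of the whole sample by at most $\varepsilon$ in total variation.*

The second law is a mixture of models with $\beta=0$. Hence every estimator of $\rho_j$ errs by at least $\nu/2$, with probability at least $(1-\varepsilon)/2$, somewhere in the class.

Invisibility also rules out sure screening. Take $r$ independent copies of the design and attach the response to one of them. Consider a rule that keeps at most $K$ predictors. Under an independent response, it keeps the $j$th predictor of some copy with probability at most $K/r$. When that copy carries the signal,
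$$P(\text{the predictor with }|\rho_j|\ge\nu\text{ is kept})\le K/r+\varepsilon.\tag{1}$$

### 4.2 Main Theorems

**Theorem 1 (known graph: the oracle rate).** *Assume (A1)–(A3). Let $T\ge\log_2(n\kappa)$ and suppose*
$$n\ge CT\{\min(\Delta\kappa,\,q)+\log^4p\}.$$
*There is an absolute constant $C_1$ such that, with probability at least $1-1/p$,*
$$\max_j|\hat\rho_j-\rho_j|\le C_1\sqrt{\log p/n}.$$
*On this event, the choice $\nu_n=C_1\sqrt{\log p/n}$ gives $\{j:|\rho_j|>2\nu_n\}\subseteq\widehat{\mathcal M}\subseteq\mathcal M_0$.*

**Theorem 2 (known graph: impossibility).** *Let $k\ge1$ be an integer, $\Delta\ge6$, $\kappa\ge Ck^2$ and $p\ge(\Delta\kappa)^{2k+1}$. There is a graph $G$ of degree at most $\Delta$ such that the level $1/3$ is $\varepsilon$-invisible in $\mathcal P_G(\kappa)$, with*
$$\varepsilon=C\sqrt n\left\{\frac{Cnk^2\log(2k)}{\Delta\kappa}\right\}^{k/4}.$$

When $\log^4p\le cn/\log n$, Theorem 1 gives the oracle rate for $\Delta\kappa\le cn/\log n$. With $k=\lceil\log n\rceil$, and $\kappa,p$ as required, Theorem 2 gives $\varepsilon\to0$ for $\Delta\kappa\ge Cn\log^2n\log\log n$. The worst-case error thus passes from the oracle rate to a constant within a polylogarithmic window.

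For an unknown graph, compute $S$ on half of the sample and set to zero its entries of magnitude below $\delta_n=C\sqrt{\log p/n}$. Let $Q$ be the inverse of the result, and apply Step 3 to the other half. Call these estimates $\tilde\rho_j$.

**Theorem 3 (unknown graph: the minimax rate).** *Let $r_n=\min\{1,\Delta\kappa\sqrt{\log p/n}\}$.*

*(a) Throughout $\mathcal P_\Delta(\kappa)$, $\max_j|\tilde\rho_j-\rho_j|\le Cr_n$ with probability at least $1-1/p$.*

*(b) If $\Delta\ge10$, $p\ge(n\Delta\kappa)^{64}$ and $\kappa\ge C(\log p/\log\Delta)^2$, then the level $cr_n$ is $(C/n)$-invisible in $\mathcal P_\Delta(\kappa)$.*

**Corollary 1.** *Fix $a>0$ and a sufficiently large $A=A(a)$. Let $\Delta\kappa\asymp n^a$, $p\asymp n^A$ and $\Delta\ge10$, and let $\kappa$ exceed a constant depending on $a$ and $A$. The minimax order of $\max_j|\hat\rho_j-\rho_j|$ is as follows.*

| | $a<1/2$ | $1/2\le a<1$ | $a>1$ |
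|---|---|---|---|
| Known graph (worst case over $G$) | $\sqrt{\log p/n}$ | $\sqrt{\log p/n}$ | $1$ |
| Unknown graph | $\Delta\kappa\sqrt{\log p/n}$ | $1$ | $1$ |

*In each cell marked $1$, every rule that keeps at most $n$ predictors has, for some model, probability tending to one of discarding a predictor with $|\rho_j|\ge c$.*

To see this, take a fixed $k>2/(a-1)$ in Theorem 2 when $a>1$. The condition on $\kappa$ in Theorem 3(b) holds because either $\Delta\ge n^{a/2}$ or $\kappa$ is at least of order $n^{a/2}$. For the last assertion, apply (1) with $r=n^2$ copies.

The final theorem shows what blocks are needed for.

**Theorem 4 (no eigenvalue condition).** *Let $G$ be any graph with a component of more than $n$ vertices. For every $\varepsilon>0$, the level $1$ is $\varepsilon$-invisible in $\mathcal P_G(\kappa)$ for all sufficiently large $\kappa$.*

Thus a path on $n+1$ vertices already defeats every method. Drton et al. (2019) showed that the size of the largest component also determines when the likelihood of a covariance graph model is bounded.

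### 4.3 Selection of Tuning Parameters

Whenever $\kappa\le n$, one may take $T=\lceil2\log_2n\rceil$, so $\kappa$ need not be known. The threshold $\nu_n$ depends only on $n$ and $p$.

Any supergraph of the covariance graph may serve as $G$, for example one that joins all markers within a given physical distance. If all nonzero entries of $\Sigma$ exceed $2\delta_n$ in magnitude, thresholding recovers the graph with probability at least $1-1/p$, and the rate of Theorem 1 needs no prior knowledge. The loss in Theorem 3 therefore comes from correlations too weak to be located.

## 5 Discussion

A sparse covariance matrix can replace sparsity of the regression vector, and $\Delta\kappa$ measures the sample size that this costs. Knowing where correlations may occur reduces the cost from about $(\Delta\kappa)^2$ to about $\Delta\kappa$ and restores the oracle rate.

Our results assume Gaussian data and exact zeros in $\Sigma$. The theorem of He et al. (2018) allows other designs and small correlations between blocks, in exchange for a sparse $\beta$. Theorems 2 and 3(b) concern worst-case graphs and need $p$ to be a large power of $n$. We have not optimized that power or the logarithmic window. We report no numerical study, and fast solvers for the weighted fit would be needed at genomic scale.

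## Appendix

### Proof of Lemma 1

Fix a unit vector $w$ and put $v=P^{-1/2}w$. The quantity $\sum_a|B_aw|^2$ is the squared Hilbert–Schmidt norm of the map $A\mapsto P^{-1/2}Av$, when $\mathcal L_G$ carries the norm $\|P^{-1/2}AP^{-1/2}\|_F$. A Hilbert–Schmidt norm can only increase if the domain is enlarged or its norm is decreased.

Replace the norm by the smaller norm $\|P\|^{-1/2}\|P^{-1/2}A\|_F$. Enlarge the domain to all matrices with the same zero pattern, symmetric or not. The new domain is the orthogonal sum of $p$ spaces, one for each column, each of dimension at most $\Delta+1$. On the $j$th space the map multiplies norms by $\|P\|^{1/2}|v_j|$. Hence
$$\sum_a|B_aw|^2\le(\Delta+1)\|P\|\,|v|^2\le(\Delta+1)\|P\|\,\|P^{-1}\| .$$

If $P\in\mathcal L_G$, then $P^{-1/2}\mathcal L_GP^{-1/2}$ lies in the space of symmetric matrices that are block diagonal along the components. For that space, $\sum_aB_a^2$ equals $(q'+1)I/2$ on a block of size $q'$. This gives the second bound. ∎

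### Proof of Lemma 2

For a centered Gaussian matrix $Z$, define
$$\sigma(Z)^2=\max\{\|EZZ^T\|,\|EZ^TZ\|\},\qquad v(Z)^2=\sup_{\|A\|_F=1}E\langle Z,A\rangle^2 .$$
If both dimensions of $Z$ are at most $e^\ell$, then with probability at least $1-2e^{-\ell}$,
$$\|Z\|\le C\min\{\sigma(Z)\sqrt\ell,\ \ \sigma(Z)+v(Z)\ell^{3/2}\}.\tag{2}$$
The first bound is the Gaussian series inequality (Tropp, 2012). The second follows from Corollary 2.2 and Lemma 2.5 of Bandeira et al. (2023).

Write $\Lambda=\sum_aB_a^2$ and $\lambda=\|\Lambda\|$. Let $\Pi$ be the orthogonal projection onto the span of the $B_a$. The vectors $x_i=P^{-1/2}X_i$ have covariance $\bar\Sigma\preceq2I$, and
$$\mathcal E=m^{-1}\sum_{i=1}^m\Pi(x_ix_i^T-\bar\Sigma).$$

**Step 1: part (b).** The variable $u^T\mathcal Ew$ is an average of centered quadratic forms with matrix $\Pi(uw^T)$, whose Frobenius norm is at most $|u||w|$. Bernstein's inequality for weighted chi-squared variables gives (b). The variance of $u^T\mathcal Ew$ is at most $8|u|^2|w|^2/m$.

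**Step 2: decoupling.** Let $\mathcal E'$ be an independent copy built from vectors $x_i'$. Apply Chebyshev's inequality to $w^T\mathcal E'w$, where $w$ is a unit eigenvector of $\mathcal E$ attaining its norm. This gives
$$P(\|\mathcal E\|>t+4/\sqrt m)\le2P(\|\mathcal E-\mathcal E'\|>t).$$
With $y_i,z_i=(x_i\pm x_i')/\sqrt2$, we have $x_ix_i^T-x_i'x_i'^T=y_iz_i^T+z_iy_i^T$, and the $y_i,z_i$ are independent $N(0,\bar\Sigma)$.

By Anderson's (1955) inequality, raising the covariance of the $y_i$, and then of the $z_i$, to $2I$ can only increase the tail probability of the norm. It therefore suffices to prove, for independent standard Gaussian $y_i,z_i$, that
$$W=\sum_{i,a}(y_i^TB_az_i)B_a\quad\text{satisfies}\quad\|W\|\le C\sqrt m(\sqrt\lambda+\ell^2).\tag{3}$$

Given the $z_i$, the matrix $W=\sum_{i,k}y_{ik}W_{ik}$ is Gaussian, where $W_{ik}=\sum_a(e_k^TB_az_i)B_a$. Let $\Gamma$ be the block row formed by the $W_{ik}$. Let $H$ be the matrix whose $a$th column stacks $B_az_1,\dots,B_az_m$. Then $\sigma(W)=\|\Gamma\|$ and $v(W)=\|H\|$. Both $\Gamma$ and $H$ are Gaussian matrices with dimensions at most $p^3$.

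**Step 3: the two conditional parameters.** We have $EH^TH=mI$ and $EHH^T=I_m\otimes\Lambda$. Since $\lambda\le m$, (2) gives $\|H\|\le C\sqrt{m\ell}$.

Next, $E\Gamma\Gamma^T=m\Lambda$. For a vector $w=(w_{ik})$ with blocks in $\mathbb R^p$, put $U_i=\sum_kw_{ik}e_k^T$ and $\Phi(U)=\sum_aB_aUB_a$. Then $\Gamma w=\sum_i\Phi(U_i)z_i$. By Cauchy–Schwarz,
$$\langle V,\Phi(U)\rangle=\sum_a\langle B_aV,UB_a\rangle\le\lambda\|U\|_F\|V\|_F .$$
Thus $E|\Gamma w|^2\le\lambda^2|w|^2$, and $\sigma(\Gamma)^2\le m\lambda$.

For a block row $A=(A_{ik})$, let $g_{ia}\in\mathbb R^p$ have entries $\langle B_a,A_{ik}\rangle$, $1\le k\le p$. Then $\langle\Gamma,A\rangle=\sum_iz_i^T\sum_aB_ag_{ia}$. Its variance is at most $\lambda\sum_{i,a}|g_{ia}|^2\le\lambda\|A\|_F^2$, so $v(\Gamma)^2\le\lambda$. Since $m\ge\ell^3$, (2) gives $\|\Gamma\|\le C\sqrt{m\lambda}$.

Applying (2) to $W$, conditionally on the $z_i$, now gives (3). ∎

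### Proof of Theorem 1

We apply Lemma 2 to each batch conditionally on the earlier ones. The proof uses $O(pT)$ deviation bounds, each failing with probability at most $Cp^{-5}$. Since $T\le n\le p$, they all hold with probability at least $1-1/p$.

**Step 1: the preconditioner.** We show by induction that
$$\tfrac12(\Sigma+2^{-t}I)\preceq P_t\preceq\tfrac32(\Sigma+2^{-t}I).$$
This holds at $t=0$. Suppose it holds at $t-1$. Then $\Sigma\preceq2P_{t-1}$, and $P_{t-1}\in\mathcal L_G$ has condition number at most $3\kappa$. Lemma 1 gives $\lambda(P_{t-1})\le6\min(\Delta\kappa,q)$. By Lemma 2(a) and the sample size condition, the relative error of the fit has norm at most $0.02$. Therefore
$$\pm\{P_t-(\Sigma+2^{-t}I)\}\preceq0.02P_{t-1}\preceq0.06(\Sigma+2^{-t}I),$$
which completes the induction.

We have $2^{-T}I\preceq\Sigma/n$ and $n\ge50$. Hence $0.94\,\Sigma\preceq P\preceq1.082\,\Sigma$, and $A=I-P^{-1/2}\Sigma P^{-1/2}$ has norm at most $0.08$.

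**Step 2: bilinear forms of $Q$.** Put $U_t=P^{1/2}Q_tP^{1/2}$ and $U_*=P^{1/2}\Theta P^{1/2}$. Let $\mathcal E_t$ be the relative error of $F_P(S_t')$. Then
$$U_0=I,\qquad U_t=I+(A-\mathcal E_t)U_{t-1},\qquad U_*=I+AU_* .$$
Lemma 2(a) gives $\|\mathcal E_t\|\le0.02$, so $\|U_t\|\le2$ for all $t$. Subtracting and iterating,
$$U_T-U_*=A^{T}(I-U_*)-\sum_{t=1}^TA^{T-t}\mathcal E_tU_{t-1},$$
where the superscripts on $A$ denote powers.

Let $u,w$ be unit vectors determined by Step 1 of the procedure. Both $A^{T-t}u$ and $U_{t-1}w$ are determined before the batch for $\mathcal E_t$ is drawn. Lemma 2(b) and $m_t\ge2^{t-T}n/8$ give
$$|\langle u,(U_T-U_*)w\rangle|\le10^{-T}+C\sum_{t=1}^T10^{t-T}\sqrt{\ell/m_t}\le C\sqrt{\ell/n}.$$
Apply this with $w\propto P^{-1/2}e_j$, and with either $u=w$ or $u\propto P^{-1/2}\mu$. Since $\mu^T\Theta\mu\le\sigma_Y^2$,
$$|Q_{jj}-\Theta_{jj}|\le C\Theta_{jj}\sqrt{\ell/n},\qquad|\mu^TQe_j-\beta_j|\le C\sigma_Y\sqrt{\Theta_{jj}\ell/n}.\tag{4}$$

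**Step 3: the last batch.** Given $Q$, the bound $\|U_T\|\le2$ shows that $X^TQe_j$ has variance at most $5\Theta_{jj}$. Bernstein's inequality gives
$$|(\hat\mu-\mu)^TQe_j|\le C\sigma_Y\sqrt{\Theta_{jj}\ell/n},\qquad|\hat\sigma_Y^2/\sigma_Y^2-1|\le C\sqrt{\ell/n}.$$
Together with (4) and $|\rho_j|\le1$, these bounds prove the theorem. ∎

### Preliminaries for the Lower Bounds

For every $h\ge2$ there is a symmetric $h\times h$ matrix $L_h$ with at most four nonzero off-diagonal entries in each row and
$$L_h\mathbf 1=0,\qquad I-\mathbf 1\mathbf 1^T/h\preceq L_h\preceq CI.\tag{5}$$
One may take a multiple of the Laplacian of a 4-regular expander (Friedman, 2008), or of a path when $h$ is bounded. We call a group of $h$ predictors a *cloud* when it carries $N(0,L_h)$ noise. This noise obscures each member of the cloud but cancels in their sum.

In both constructions below, we finally multiply $X$ by a constant and add independent predictors, so that (A2) holds in dimension $p$. Neither operation changes $\rho_j$.

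Let $\phi_\Sigma$ denote the $N(0,\Sigma)$ density. For symmetric $A,B$ of norm less than one, a Gaussian integral gives the identity (cf. Cai and Zhou, 2012)
$$\int\phi_{I+A}\,\phi_{I+B}/\phi_I=\det(I-AB)^{-1/2}.\tag{6}$$

**Lemma 3.** *Let $O$ be some data and $z$ a random unit vector. Given $(O,z)$, draw $n$ independent pairs $(\eta,Y)$ with $\eta\sim N(0,I)$ and $Y\mid\eta\sim N(z^T\eta,1)$. Suppose there are random orthonormal vectors $z_1,\dots,z_M$, and independent uniform signs $\tau_1,\dots,\tau_M$ that are independent of $(O,z_1,\dots,z_M)$, such that*
$$E\Big|z-M^{-1/2}\sum_r\tau_rz_r\Big|^2\le\omega .$$
*Then the law of $O$ and the $n$ pairs is within total variation $\sqrt{n\omega}/2+Cn/\sqrt M$ of the law in which the responses are independent $N(0,2)$ variables, independent of everything else.*

*Proof.* Replacing $z$ by $M^{-1/2}\sum_r\tau_rz_r$ costs at most $n\omega/2$ in KL, by convexity. By Pinsker's inequality it costs at most $\sqrt{n\omega}/2$ in TV.

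Now condition on $(O,z_1,\dots,z_M)$. We may assume $M\ge2n^2$. Let $Z$ be the average of $M$ uniform signs. By (6), the chi-squared divergence from the independent law satisfies
$$1+\chi^2=E(1-Z/2)^{-n}\le Ee^{nZ/2+nZ^2/4}\le e^{n^2/(4M)}(1-n/M)^{-1/4}\le1+Cn^2/M .$$
The middle inequality uses Cauchy–Schwarz and the fact that $Z$ is sub-Gaussian with variance parameter $1/M$. ∎

### Proof of Theorem 2

The signal is passed down a tree through links of unknown sign. The data reveal a little about each sign, and this information decays geometrically with depth, as in broadcasting on trees (Evans et al., 2000). Clouds allow a branching number of order $\Delta\kappa/k^2$ although the degree is only $\Delta$.

**Step 1: the prior.** Set
$$D=\Delta-5,\qquad\gamma^2=\frac1{1200k},\qquad\delta^2=\frac{\gamma^2}{2k+1},\qquad h=\lfloor c\kappa\delta^2\rfloor\ge2,\qquad m=hD .$$
Then $m\ge c\Delta\kappa/k^2$. Take the complete $m$-ary tree of depth $2k$ with root $o$, and write $|v|$ for the depth of a vertex $v$. Each vertex carries a cloud $X_v\in\mathbb R^h$. Assign each child $b$ of $v$ to a coordinate $\pi(b)$ of that cloud, with $D$ children per coordinate.

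Every non-root vertex $b$ receives an independent uniform sign $s_b$. These signs are the random parameter. Let $\sigma_v$ be the product of the signs on the path from $o$ to $v$.

For one observation, draw independent $\zeta_v\sim N(0,L_h+\delta^2I/h)$ and standard normal variables $\xi_v,\eta_v,\epsilon_0$. Put $a_o=\gamma\xi_o$ and $a_b=s_b\xi_b$ for $b\ne o$. Define
$$A_v=\zeta_v-m^{-1/2}\sum_{b\text{ child of }v}\xi_be_{\pi(b)},\qquad X_v=A_v+\big(a_v+\gamma\eta_v1\{v\text{ is a leaf}\}\big)e_1,$$
$$Y=m^{-k}\sum_{v\text{ leaf}}\sigma_v\eta_v+\epsilon_0 .$$

The pair $(X,Y)$ is jointly Gaussian and $\sigma_Y^2=2$. There are at most $2hm^{2k}\le(\Delta\kappa)^{2k+1}$ predictors. The covariance graph does not depend on the signs, and its degree is at most $4+D+1=\Delta$.

The law of $((\sigma_vX_v)_v,Y)$ does not depend on the signs either. To compute eigenvalues and semi-partial correlations, we may therefore take all signs positive. Writing $b^-$ for the parent of $b$, we then have
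$$u^T\Sigma u=\sum_vu_v^TL_hu_v+\frac{\delta^2}h|u|^2+\sum_{b\ne o}\big(u_{b,1}-m^{-1/2}u_{b^-,\pi(b)}\big)^2+\gamma^2u_{o,1}^2+\gamma^2\sum_{v\text{ leaf}}u_{v,1}^2.\tag{7}$$
The third term is at most $4|u|^2$. Thus $(\delta^2/h)I\preceq\Sigma\preceq CI$, and the condition number is at most $\kappa$ when the constant in $h$ is small.

**Step 2: the signal is strong.** Let $j=(o,1)$ and $u=\Theta e_j/\sqrt{\Theta_{jj}}$. Then $u^T\Sigma u=1$ and $\rho_j=\mathrm{Corr}(u^TX,Y)$. Let $\bar u_v$ be the mean of the coordinates of $u_v$, and put
$$t_i=m^{-i/2}\sum_{|v|=i}u_{v,1},\qquad\bar t_i=m^{-i/2}\sum_{|v|=i}\bar u_v .$$
By (5) and Cauchy–Schwarz,
$$(t_i-\bar t_i)^2\le\sum_{|v|=i}u_v^TL_hu_v,\qquad(t_{i+1}-\bar t_i)^2\le\sum_{|b|=i+1}\big(u_{b,1}-m^{-1/2}u_{b^-,\pi(b)}\big)^2 .$$
For $0\le i<2k$, the right sides are $4k$ disjoint parts of (7). Hence $|t_{2k}-t_0|\le2\sqrt k$.

The vector $f$ with $f_v=m^{-|v|/2}\mathbf 1$ has $f_j=1$ and $f^T\Sigma f=3\gamma^2$. Since $\Theta_{jj}\ge f_j^2/f^T\Sigma f$,
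$$t_0=\sqrt{\Theta_{jj}}\ge\frac1{\sqrt3\gamma}=20\sqrt k .$$
It follows that $t_{2k}\ge0.9/(\sqrt3\gamma)$, and
$$\rho_j=\gamma t_{2k}/\sqrt2\ge0.9/\sqrt6>1/3 .$$

**Step 3: each cloud reveals little.** For an internal vertex $v$, let $s^v\in\{\pm1\}^m$ collect the signs of its children. Let $O_v$ consist of the $n$ observations of $A_v$ and of $(s_b\xi_b)_{b\text{ child of }v}$. Let $O$ consist of all the $O_v$ and the observations of $\xi_o$.

The design is a function of $O$ and the leaf variables $\eta_v$. The pairs $(s^v,O_v)$ are independent over $v$. Given $O$, the $s^v$ are therefore independent, with laws $p_v$ that depend only on $O_v$.

The sum subtracted in $A_v$ has covariance $I/h$. Compare the law of $O_v$ given $s^v$ with the law that makes its two parts independent, which does not depend on $s^v$. This gives
$$E\,\mathrm{KL}(p_v\,\|\,\text{uniform})=I(s^v;O_v)\le\frac n2\log\det\{I+(hL_h+\delta^2I)^{-1}\}\le\frac n2\{\log(1+\delta^{-2})+1\}.$$
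The last bound uses (5). Denote it by $I_0$, so that $I_0\le Cn\log(2k)$.

Marton's (1986) inequality couples any law $p_v$ on $\{\pm1\}^m$ to a uniform vector $U$ with expected Hamming distance at most $\{m\,\mathrm{KL}(p_v\,\|\,\text{uniform})/2\}^{1/2}$. Couple one draw from $p_v$ to $U$ and another to $-U$. We call this the *opposing coupling*. Averaged over $O_v$, its two draws agree in an expected fraction of coordinates at most
$$\theta=\sqrt{2I_0/m}.$$

**Step 4: flipping the leaves.** Given $O$, construct two sign configurations $s,s'$ from the top down. On vertices of depth at most $k$, draw $s$ from the posterior and set $s'=s$. Call $v$ *unflipped* if $\sigma'_v=\sigma_v$. At each internal vertex $v$ of depth at least $k$, proceed as follows.

* If $v$ is unflipped, draw $(s^v,s'^v)$ from the opposing coupling.
* Otherwise, draw $s^v$ from $p_v$ and set $s'^v=s^v$.

In both cases each of the two vectors has law $p_v$ given the earlier draws. So $s$ and $s'$ both follow the posterior. Children of flipped vertices are flipped. The status of $v$ depends only on the data and draws at its strict ancestors, and is therefore independent of $O_v$. Consequently the expected fraction of unflipped leaves is at most $\theta^k$.

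For each of the $M=m^k$ vertices $r$ at depth $k$, let $z_r$ be the unit vector with entries $m^{-k/2}\sigma_v$ on the leaves below $r$ and zeros elsewhere. Draw independent uniform signs $\tau_r$. Form $\tilde s$ by using $s$ below $r$ if $\tau_r=1$, and $s'$ below $r$ if $\tau_r=-1$, keeping the top signs.

Given $O$, the constructions in different subtrees are independent of one another and of the top signs. Hence $\tilde s$ also follows the posterior, and we may regard it as the true parameter. Its direction $z=m^{-k}(\tilde\sigma_v)_{v\text{ leaf}}$ differs from $M^{-1/2}\sum_r\tau_rz_r$ only at unflipped leaves.

Lemma 3 applies with $\omega=4\theta^k$ and bounds the total variation by
$$\sqrt{n\theta^k}+Cnm^{-k/2}.$$
Since $\theta\ge m^{-1/2}$, the second term is at most $Cn\theta^k$. The total variation is therefore at most $C\sqrt{n\theta^k}$. Finally, $\theta^2\le Cnk^2\log(2k)/(\Delta\kappa)$. ∎

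### Proof of Theorem 3

**Part (a).** Because the estimates are truncated, we may assume that $r_n$ is below a small constant. With probability at least $1-1/(2p)$, every entry of $S-\Sigma$ is at most $\delta_n/2$ in magnitude. Thresholding then removes all entries at which $\Sigma$ vanishes and leaves error at most $2\delta_n$ in the others. The error has operator norm at most $2(\Delta+1)\delta_n$, so
$$\|\Sigma^{1/2}Q\Sigma^{1/2}-I\|\le Cr_n .$$
This gives (4) with $r_n$ in place of $\sqrt{\ell/n}$. Step 3 of the proof of Theorem 1 completes the argument.

**Part (b).** A known tree spreads the residual of one predictor over many clouds. Weak edges at unknown positions join these clouds to others that are correlated with the response.

**Step 1: the baseline.** Let $D=\Delta-5$. Let $k$ be the least integer with $N=D^k\ge\sqrt p$, so that $2\le k\le2\log p/\log\Delta$. Set
$$K=\lfloor c_1\kappa\rfloor\ge k^2,\qquad\gamma^2=k/K,\qquad M=\lfloor Nk/(2K)\rfloor\ge Nk/(4K),$$
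where $c_1$ is a small constant. Take the complete $D$-ary tree of depth $k$ with root $o$. Put $a_o=\gamma$ and $a_v=1$ otherwise. With independent standard normal $\xi_v,\eta_r$ and independent cloud noises, define:

* for each internal vertex $v$, the predictor $a_v\xi_v-D^{-1/2}\sum_{b\text{ child of }v}\xi_b$;
* for each leaf $v$, the *left cloud* $\xi_ve_1+N(0,L_k)$;
* for $r=1,\dots,M$, the *right cloud* $\eta_re_1+N(0,L_K)$.

There are at most $3Nk\le p$ predictors. Their covariance matrix $\Sigma_0$ satisfies $\Sigma_0\preceq CI$ and
$$f^T\Sigma_0f=\gamma^2f_o^2+\sum_{b\ne o}(f_b-D^{-1/2}f_{b^-})^2+\sum_rf_{r,1}^2+\sum_{\text{clouds }J}f_J^TL_{|J|}f_J .$$
Here, for a leaf $b$, the symbol $f_b$ denotes the first coordinate of its cloud.

Suppose $f^T\Sigma_0f\le1$. Summing increments over levels and using Cauchy–Schwarz gives $\sum_{|v|=i}f_v^2\le\gamma^{-2}+k\le2K/k$ at each depth $i$. Summing along one path gives $f_b^2\le\sum_{i\ge0}D^{-i}+1/(N\gamma^2)\le3$ at each leaf. By (5), two coordinates of a cloud $J$ differ by at most $(2f_J^TL_{|J|}f_J)^{1/2}$. Hence $|f|^2\le CK$, and every cloud coordinate is bounded by $C$. Equivalently,
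$$\|\Sigma_0^{-1}\|\le CK,\qquad(\Sigma_0^{-1})_{ii}\le C\quad\text{for every cloud predictor }i.\tag{8}$$

**Step 2: the prior.** Give each left-cloud predictor $D$ slots and each right-cloud predictor $D$ stubs. There are at most half as many stubs as slots. Choose a uniformly random injection from stubs to slots, and independent uniform signs $\sigma_1,\dots,\sigma_M$.

Each stub of cloud $r$ creates an edge of weight $\sigma_r\alpha$, where
$$\alpha=\frac{x}{DK},\qquad x=c_2r_n,$$
and $c_2$ is a small constant. Let $B$ be the symmetric matrix of these weights, with multiple edges added. Then $\|B\|\le D\alpha$. By (8), $H=\Sigma_0^{-1/2}B\Sigma_0^{-1/2}$ satisfies $\|H\|\le Cx\le1/2$. The same bound holds for any subset of the edges. Also $n\alpha^2\le Cc_2^2\log p$.

Let $X''$ be the baseline vector of Step 1, and let $X'\sim N(0,\Sigma_0+B)$ be independent of it. Set
$$X=X'+X'',\qquad Y=M^{-1/2}\sum_r\sigma_r\eta_r+\epsilon_0,$$
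with $\epsilon_0$ an independent standard normal variable. Then $\Sigma=2\Sigma_0+B$ has degree at most $\Delta$ and condition number at most $CK\le\kappa$.

**Step 3: the signal.** Let $u$ equal $\gamma^{-1}D^{-|v|/2}$ at internal vertices, $\gamma^{-1}N^{-1/2}$ on left clouds and zero on right clouds. Then $u^TX''=\xi_o$. Thus $u^T\Sigma_0u=1$, $\Sigma_0u=\gamma e_o$ and $\Theta_{oo}\le(\Sigma_0^{-1})_{oo}=\gamma^{-2}$.

Let $w$ equal $\sigma_r/\sqrt M$ on right cloud $r$ and zero elsewhere. Then $\mu=\Sigma_0w$, $w^T\Sigma_0w=1$ and $u^T\Sigma_0w=0$. Each of the $MKD$ edges contributes $\alpha/(\gamma\sqrt{NM})$ to $u^TBw$, so
$$u^TBw=x\sqrt{MK/(Nk)}\ge x/2 .$$
Expanding $(2I+H)^{-1}$,
$$\gamma\beta_o=u^T\Sigma_0^{1/2}(2I+H)^{-1}\Sigma_0^{1/2}w=-\tfrac14u^TBw+O(x^2).$$
For small $c_2$ it follows that $|\rho_o|\ge\gamma|\beta_o|/\sqrt2\ge cx$.

**Step 4: one weak edge cannot be seen.** Fix the signs and the positions of any collection of stubs. Let $\Sigma'$ be $\Sigma_0$ plus any subset of the corresponding edges, and put $\Theta'=\Sigma'^{-1}\preceq2\Sigma_0^{-1}$.

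Add one further edge, from a right predictor $i$ to its random left endpoint $l$. At least half the slots are free, so $l$ takes any given value with probability at most $2/(Nk)$. After whitening by $\Sigma'$, the perturbation is
$$A_l=\pm\alpha(g_lg_i^T+g_ig_l^T),\qquad g_l=\Theta'^{1/2}e_l .$$

Let $l'$ be an independent copy of $l$. The nonzero eigenvalues of $A_lA_{l'}$ are those of
$$\alpha^2\begin{pmatrix}\Theta'_{ii}&\Theta'_{il'}\\\Theta'_{il}&\Theta'_{ll'}\end{pmatrix}\begin{pmatrix}\Theta'_{ll'}&\Theta'_{il'}\\\Theta'_{il}&\Theta'_{ii}\end{pmatrix}.$$
Put $R=|\Theta'_{ll'}|+|\Theta'_{il}|+|\Theta'_{il'}|$. By (8), $R\le C$, and every entry of the displayed product is at most $C\alpha^2R$ in magnitude.

For any cloud predictor $j$, we have $\sum_l\Theta_{jl}'^2\le\|\Theta'\|\Theta'_{jj}\le CK$. Hence $ER\le C\sqrt{K/N}$. By (6), the chi-squared divergence between the $n$-sample laws with and without the new edge is at most
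$$Ee^{Cn\alpha^2R}-1\le Ce^{Cn\alpha^2}ER\le C\sqrt K\,p^{-1/8},$$
provided $c_2$ is small enough that $e^{Cn\alpha^2}\le p^{1/8}$. Their total variation distance is therefore at most $CK^{1/4}p^{-1/16}$.

**Step 5: the signs cannot be seen.** Let $O$ consist of the $n$ observations of $X'$ and of all ingredients of $X''$ except the $\eta_r$. Fix $r$, and condition on the signs and edges of all other right clouds.

Add the $KD$ edges of cloud $r$ one at a time. By Step 4 and the triangle inequality, the laws of $O$ under $\sigma_r=1$ and $\sigma_r=-1$ are within
$$CDK^{5/4}p^{-1/16}\le Cn^{-4}$$
in total variation. By Jensen's inequality,
$$E\big|P(\sigma_r=1\mid O,\sigma_1,\dots,\sigma_{r-1})-\tfrac12\big|\le Cn^{-4}.$$

Given $O$, couple $\sigma_1,\sigma_2,\dots$ successively and maximally to fresh uniform signs $\tau_1,\tau_2,\dots$. These signs are independent of $O$, and $P(\sigma_r\ne\tau_r)\le Cn^{-4}$. Lemma 3 applies with $z_r=e_r$ and $\omega=Cn^{-4}$. Since $M\ge n^4$, its bound is at most $C/n$. The design is a function of $O$ and the $\eta_r$, so the proof is complete. ∎

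### Proof of Theorem 4

Label the component $1,\dots,q$, where $q>n$, and let $L$ be its graph Laplacian. Take all other predictors independent. Draw parameters $g_1,\dots,g_q$ independently and uniformly from $[1,2]$. With $\zeta\sim N(0,L)$ and an independent $Y\sim N(0,1)$, put
$$X_j=(\zeta_j+tY1\{j=1\})/g_j .$$

For fixed $t>0$, the covariance matrix lies in $\mathcal L_G$ and its condition number is bounded uniformly in $g$. We have $Y=\sum_jg_jX_j/t$, so $\beta_1=g_1/t$. The identity $(L+t^2e_1e_1^T)\mathbf 1=t^2e_1$ gives $\Theta_{11}=g_1^2/t^2$. Thus $\rho_1=1$.

Let $\mathbf x_j,\mathbf y\in\mathbb R^n$ be the data columns. Then
$$\mathbf x_1=(t\mathbf y-V)/g_1,\qquad V=\sum_{j\ge2}g_j\mathbf x_j .$$
The law of $(g,\mathbf x_2,\dots,\mathbf x_q)$ does not involve $t$, and this collection is independent of $\mathbf y$. It has a density, because deleting one row and the corresponding column of a connected graph's Laplacian leaves a positive definite matrix.

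Since $q-1\ge n$, the columns $\mathbf x_2,\dots,\mathbf x_q$ span $\mathbb R^n$ almost surely. Hence $V$ has a density on $\mathbb R^n$ conditionally on $(g_1,\mathbf x_2,\dots,\mathbf x_q)$.

Translation is continuous in $L^1$. By dominated convergence, the law of the sample converges in total variation, as $t\to0$, to its law at $t=0$. Under that law the response is independent of the design. The distance between the joint law and the product of its two marginals therefore tends to zero. Choose $t$ small, rescale $X$, and take $\kappa$ large. ∎
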